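# Neural network regression with Laplace-type measurement errors: minimax rates, up to logarithms, for hierarchical composition models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a regression function that is a composition of Hölder functions of smoothness at least one. The covariates are observed with additive independent errors of known distribution, which need not be small. The response is sub-Gaussian, and the design has an unknown density on the unit cube that is bounded away from zero and infinity. For ordinary smooth errors we bound the $L_2$ error of a corrected least squares estimate that uses one deep network per resolution level and does not know the composition. For generalized Laplace errors of any order and any scale up to one, we prove a lower bound that matches up to a logarithmic factor, provided that the Hölder balls are large enough and no component has more arguments than there are covariates. The resulting minimax rate can be polynomially slower than the rate of every single component, and it can improve polynomially when the design is known. Neither effect occurs without measurement errors.

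*AMS classification:* Primary 62G08; secondary 62C20, 68T07.

*Key words and phrases:* deconvolution, hierarchical composition models, least squares estimates, measurement error, minimax rate of convergence, neural networks.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$, and let $m(x)=\mathbf E\{Y|X=x\}$. We judge an estimate $m_n$ of $m$ by its $L_2$ error $\int|m_n-m|^2\,d\mathbf P_X$.

Deep neural networks avoid the curse of dimensionality when $m$ is a composition of functions of few variables. Suppose that the component with index $v$ has $K_v$ arguments and smoothness $p_v\ge1$. Then the minimax rate is, up to a logarithmic factor,

$$\max_v n^{-2p_v/(2p_v+K_v)}=n^{-2/(2+\kappa)},\qquad \kappa=\max_v K_v/p_v. \tag{1}$$

See Schmidt-Hieber (2020) and Kohler and Langer (2021), and Bauer and Kohler (2019) for an earlier result of this type. Thus a composition is as hard to estimate as its hardest component.

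Much less is known when the covariates carry measurement errors. Kohler and Mehnert (2009) allow arbitrary errors. They show that least squares networks with one hidden layer keep the rate $n^{-1/2}$ on Barron's class, up to logarithms, if the mean error is $O(n^{-3/4})$. Shi, Chen, Huang and Wang (2026) study how errors in estimated covariates propagate through deep networks with bounded Lipschitz constants. Bounds of this kind are useful when the errors tend to zero.

Errors that do not tend to zero are the subject of the classical errors-in-variables model. There one observes

$$(W_1,Y_1),\dots,(W_n,Y_n),\qquad W_i=X_i+\sigma U_i, \tag{2}$$

where $U,U_1,\dots,U_n$ are independent and identically distributed and independent of the error-free sample. The scale $\sigma\in(0,1]$ and the distribution of $U$ are known. For $d=1$, fixed $\sigma$ and a characteristic function of $U$ that decays like $|\omega|^{-a}$, Fan and Truong (1993) obtained the optimal rate $n^{-2p/(2p+2a+1)}$ for smoothness $p$. Multivariate and design-adaptive kernel methods are treated by Fan and Masry (1992) and Delaigle, Fan and Carroll (2009), and deconvolution with $\sigma\to0$ by Delaigle (2008). Hu, Ke and Liu (2020) propose a neural network method for this model. In related inverse problems, Klemelä and Mammen (2010) treat additive models, and Abraham and Deo (2023) give upper bounds for compositions.

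To our knowledge, the analogue of (1) in model (2) has not been determined. The natural guess for fixed $\sigma$ is $\max_v n^{-2p_v/(2p_v+2a+K_v)}$. We show that this guess is false. Under the assumptions of Section 3, which include generalized Laplace errors of order $a$ and a design density bounded above and below, the minimax rate is, up to a logarithmic factor,

$$n^{-2/(2+\kappa)}+\Big(\frac{\sigma^{2a}}{n}\Big)^{2/\Gamma},\qquad \Gamma=\max\{\Gamma_1,\Gamma_2,\Gamma_3\}, \tag{3}$$

where

$$\Gamma_1=2+\max_v\frac{2a+K_v}{p_v},\qquad \Gamma_2=2+\max_{w\prec v}\frac{2a+K_w/p_w}{p_v},\qquad \Gamma_3=\frac{2a}{\min_v p_v}+\kappa. \tag{4}$$

Here $w\prec v$ means that the output of component $w$ enters component $v$, directly or through other components.

The exponent $\Gamma_1$ is the natural guess. The exponent $\Gamma_2$ arises when an outer function oscillates and an inner function shifts the phase of the oscillation. The information about the inner function then sits at high frequencies, which the measurement errors damp. The exponent $\Gamma_3$ arises when the design density oscillates in step with the roughest component. The product of the two oscillations has a low-frequency part, and this part can hide another component. Accordingly, $\Gamma_3$ drops out when the design is known.

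Our estimate minimizes an unbiased correction of the empirical $L_2$ risk. This principle goes back to Stefanski (1989) and Nakamura (1990); see also Butucea and Taupin (2008) and Loustau and Marteau (2015). The correction amplifies the noise at fine resolution levels. As in wavelet methods for inverse problems (Donoho (1995)), we therefore treat the levels differently: each level gets its own network, and finer levels get smaller networks. The main step is Lemma 3. It shows how few weights suffice to reproduce the fine details of a composition when the network need not approximate the composition itself.

### 1.1 Notation

We write $Q=[0,1]^d$, and $x_1,\dots,x_d$ for the coordinates of a point $x$. The norm $\|u\|_q$ is taken with respect to Lebesgue measure on the domain of $u$, and $W_q^M$ is the usual Sobolev space. Let $s=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$. Then $\|g\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $k$ and of the $\alpha$-Hölder constants of those of order $k$. In particular, $C^1$ consists of the bounded Lipschitz functions. We set $\|g\|_{C^0}=\|g\|_\infty$. Truncation to $[-\beta,\beta]$ is denoted by $T_\beta$. A maximum over the empty set is $0$.

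The letter $c$ denotes positive constants that may change from line to line. They may depend on the distribution of $U$ and on the fixed parameters $d,M,\mathcal T,C,c_1$ introduced below, but not on $n$, $\sigma$ or the particular distribution of $(X,Y)$. We write $x\lesssim y$ for $x\le c(\log n)^c y$.

### 1.2 Outline

Section 2 constructs the estimate. Section 3 states the upper and lower bounds, and Section 4 proves them. The Fourier analysis is deferred to the appendix.

## 2 Definition of the corrected least squares neural network estimates

Let $\varphi(\omega)=\mathbf E e^{i\omega^TU}$. Fix an even $C^\infty$ function $\vartheta$ that equals one on the unit ball and zero outside the ball of radius two, and put

$$\Lambda_{t,\sigma}(x)=\frac1{(2\pi)^d}\int e^{i\omega^Tx}\,\frac{\vartheta(\omega/t)}{\varphi(\sigma\omega)}\,d\omega .$$

We call $U$ *ordinary smooth of order* $a>0$ if $\varphi$ has no zeros and

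$$\|\Lambda_{t,1}\|_1\le c\,t^a\qquad(t\ge1). \tag{5}$$

Our main example is the *generalized Laplace distribution* on the first $d'$ coordinates, where $1\le d'\le d$:

$$U=\sqrt V\,(Z_1,\dots,Z_{d'},0,\dots,0),\qquad \varphi(\omega)=\Big(1+\tfrac12\sum_{k\le d'}\omega_k^2\Big)^{-a/2}. \tag{6}$$

Here $V$ is gamma distributed with shape $a/2$ and scale one, the $Z_k$ are standard normal, and all these variables are independent. The case $a=2$ is the Laplace distribution.

**The corrected risk.** Fix an integer $M>a$. Let $\mathcal E$ be Stein's linear extension operator, which is bounded from $W_q^k(Q)$ to $W_q^k(\mathbb R^d)$ for all $k\ge0$ and $1\le q\le\infty$ (Stein (1970), Chapter VI, Theorem 5). For $u\in W_\infty^M(Q)$ define

$$Du=\lim_{j\to\infty}\Lambda_{2^j,\sigma}*\mathcal Eu .$$

By Lemma 1 below, the limit exists and $\mathbf E\,Du(x+\sigma U)=u(x)$ on $Q$. For Laplace errors, $Du=(1-\frac{\sigma^2}2\sum_{k\le d'}\partial_k^2)\mathcal Eu$. With $\beta_n=\log n$ and $I\subseteq\{1,\dots,n\}$, set

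$$R_I(f)=\frac1{|I|}\sum_{i\in I}\Big(D(f^2)(W_i)-2\,T_{\beta_n}Y_i\cdot Df(W_i)\Big). \tag{7}$$

**Resolution levels.** Let $\mathcal S_j$ be the space of tensor product splines on $Q$ of degree $M$ with simple knots at the multiples of $2^{-j}$. Let $\Pi_j$ be the orthogonal projection of $L_2(Q)$ onto $\mathcal S_j$. Put $P_0=\Pi_0$ and $P_j=\Pi_j-\Pi_{j-1}$. These projections have mutually orthogonal ranges. The noise amplification at level $j$ is measured by

$$A_j=\max\{1,\sigma2^j\}^a .$$

**Networks.** A ReLU network with $L$ hidden layers is a function

$$\phi(x)=\Omega_L\,\varrho\big(\Omega_{L-1}\cdots\varrho(\Omega_0x+b_1)\cdots+b_L\big),$$

where $\varrho(z)=\max\{z,0\}$ acts coordinatewise. Its weights are the entries of the matrices $\Omega_l$ and of the vectors $b_l$. For $k\ge1$ let $\mathcal N(k)$ consist of the networks with at most $(\log n)^2$ hidden layers, at most $k(\log n)^2$ neurons per hidden layer, and at most $k(\log n)^2$ nonzero weights, all of which lie in $[-1,1]$.

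Let $\mathcal Q_n$ be the set of pairs $(N,B)$ of powers of two with $1\le B^2\le N\le n$. For such a pair, let $J=J(N)$ be the largest $j\le\log_2n$ with $A_j^2\le N$. For $0\le j\le J$ define

$$N_j=\frac{N}{\max\{A_j,B\}^2},\qquad \mathcal G_j=\Big\{P_j\phi:\ \phi\in\mathcal N(N_j),\ \|P_j\phi\|_\infty\le\beta_n\min\{1,B/A_j\}\Big\}, \tag{8}$$

and let $\mathcal F_{N,B}=\{f_0+\dots+f_J:f_j\in\mathcal G_j\}$.

**The estimate.** Like Kohler and Mehnert (2009), we select the parameters on a second half of the sample. Let $I_1=\{1,\dots,\lceil n/2\rceil\}$ and let $I_2$ be its complement. Let $m_{N,B}$ be a measurable minimizer of $R_{I_1}$ over the compact set $\mathcal F_{N,B}$. Choose $(\hat N,\hat B)\in\mathcal Q_n$ to minimize

$$R_{I_2}(m_{N,B})+\frac{N(\log n)^6}{n}, \tag{9}$$

and set $m_n=m_{\hat N,\hat B}$.

If $\mathbf P_X$ is known, we define a second estimate $\tilde m_n$ by making three changes. In (7) we replace $D(f^2)(W_i)$ by $\int f^2d\mathbf P_X$. We use only $B=1$. In (8) we relax the bound on the supremum norm to $\|P_j\phi\|_\infty\le\beta_n$.

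## 3 Main results

Let $\mathcal T$ be a finite rooted tree whose root is not a leaf. By a *node* we mean a vertex that is not a leaf. Each node $v$ has $K_v\ge1$ children and carries a number $p_v\ge1$. We write $w\prec v$ if the node $w$ is a proper descendant of $v$.

Assign a coordinate function on $Q$ to each leaf, and a function $g_v:\mathbb R^{K_v}\to\mathbb R$ with $\|g_v\|_{C^{p_v}}\le C$ to each node. Define recursively $f_v=g_v(f_{v_1},\dots,f_{v_{K_v}})$, where $v_1,\dots,v_{K_v}$ are the children of $v$. The *hierarchical composition model* $\mathcal H(\mathcal T,C)$ is the set of all functions obtained in this way at the root.

For $c_1\ge2$, let $\mathcal P$ be the set of distributions of $(X,Y)$ such that

- $X$ takes values in $Q$ and has a density $\mu$ with $1/c_1\le\mu\le c_1$ on $Q$,
- $\mathbf E\exp(Y^2/c_1)\le c_1$,
- $m\in\mathcal H(\mathcal T,C)$.

Put $p=\min_vp_v$, define $\kappa,\Gamma_1,\Gamma_2,\Gamma_3,\Gamma$ by (1), (3) and (4), and set

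$$\tilde\Gamma=\max\{\Gamma_1,\Gamma_2\},\qquad \psi_n(G)=n^{-2/(2+\kappa)}+(\sigma^{2a}/n)^{2/G}.$$

**Theorem 1.** *Let $U$ be ordinary smooth of order $a$, and let $M>a$ and $M\ge p$. There are constants $c_2$ and $n_0$ such that for all $n\ge n_0$, all $\sigma\in(0,1]$ and all distributions in $\mathcal P$,*

$$\mathbf E\int|m_n-m|^2d\mathbf P_X\le c_2(\log n)^{c_2}\psi_n(\Gamma),\qquad \mathbf E\int|\tilde m_n-m|^2d\mathbf P_X\le c_2(\log n)^{c_2}\psi_n(\tilde\Gamma).$$

**Remark 1.** The estimate $m_n$ does not use $\mathcal T$, $C$, $c_1$ or $\mu$. It needs only the upper bound $M$ on the smallest smoothness. No smoothness of $\mu$ is assumed.

**Theorem 2.** *Let $U$ have the distribution (6), with any $a>0$ and $1\le d'\le d$. Assume that $K_v\le d$ for all $v$ and that $C$ exceeds a constant depending only on $\mathcal T$ and $a$. There are $c_3>0$ and $n_0$ such that for all $n\ge n_0$ and all $\sigma\in(0,1]$,*

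$$\inf_{\hat m}\ \sup_{\mathcal P}\ \mathbf E\int|\hat m-m|^2d\mathbf P_X\ge c_3\,\psi_n(\Gamma),$$

*where the infimum is over all estimates based on the data (2). If the supremum is restricted to the distributions in $\mathcal P$ with uniform design, the bound holds with $\tilde\Gamma$ in place of $\Gamma$.*

**Remark 2.** Each of the two new exponents can determine the rate. Take Laplace errors ($a=2$) and $\sigma=1$.

(i) Let $m=g(h)$, where $g$ is a Lipschitz function of one variable and $h$ has smoothness $2$ and four arguments. Then $(\Gamma_1,\Gamma_2,\Gamma_3)=(7,8,6)$. Up to logarithms, the two components on their own have the rates $n^{-2/7}$ and $n^{-1/3}$. The composition has the rate $n^{-1/4}$, even for uniform design.

(ii) Let $m=g(h_1,h_2)$, where $g$ has smoothness $2$, $h_1$ is a Lipschitz function of one variable, and $h_2$ has smoothness $4$ and sixteen arguments. Then $(\Gamma_1,\Gamma_2,\Gamma_3)=(7,6,8)$. Up to logarithms, the rate is $n^{-2/7}$ for known design and $n^{-1/4}$ for unknown design.

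The two theorems also show how small the errors in (2) must be in order to be harmless.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\sigma=n^{-s}$ with $s\ge0$. The error-free rate (1) is attainable over $\mathcal P$ up to a logarithmic factor if and only if*

$$s\ge\frac{\Gamma-2-\kappa}{2a(2+\kappa)}.$$

**Proof.** By Lemma 1(b), Theorem 1 applies to the errors (6). The second term of $\psi_n(\Gamma)$ is $n^{-2(1+2as)/\Gamma}$. It is at most the first term if $1+2as\ge\Gamma/(2+\kappa)$. Otherwise it exceeds the first term by a power of $n$. $\square$

**Remark 3.** The results have the following limits.

- The lower bounds use binary responses. We make no claim of optimality over smaller models, such as those with additive Gaussian noise in $Y$.
- The exponent in (3) can depend on $d$ through $a$. For $d'$ independent univariate Laplace errors, $1/\varphi$ is a polynomial of degree $2d'$, so Theorem 1 applies with $a=2d'$. For $d'>1$ we do not claim that this is sharp.
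- The errors are independent and have a known distribution. Arbitrary errors of unknown size, as in Kohler and Mehnert (2009), are a different problem.
- We do not address the cost of computing the estimates.

## 4 Proofs

Throughout, $n$ is sufficiently large. The first lemma is proved in the appendix.

**Lemma 1.** *(a) Assume (5). For $u\in W_\infty^M(Q)$ the limit defining $Du$ exists uniformly, and $\mathbf E\,Du(x+\sigma U)=u(x)$ for $x\in Q$. For $u,u'\in\mathcal S_k$ and $q\in\{2,\infty\}$,*

$$\|D(uu')\|_q\le c\,A_k\,\|u\|_\infty\|u'\|_q. \tag{10}$$

*(b) The distributions (6) satisfy (5).*

### 4.1 An oracle inequality

**Lemma 2.** *Under the assumptions of Theorem 1,*

$$\mathbf E\int|m_n-m|^2d\mathbf P_X\lesssim\min_{(N,B)\in\mathcal Q_n}\Big(\frac Nn+\inf_{f\in\mathcal F_{N,B}}\|f-m\|_\infty^2\Big).$$

*The same holds for $\tilde m_n$ with the classes used in its definition.*

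**Proof.** Let $\bar m(x)=\mathbf E\{T_{\beta_n}Y|X=x\}$ and $e(f)=\int|f-\bar m|^2d\mathbf P_X$. Jensen's inequality and the sub-Gaussian condition give $e(m)\le\mathbf E\{Y^21_{\{|Y|>\beta_n\}}\}\le c/n$. It therefore suffices to bound $\mathbf Ee(m_n)$.

For $I\in\{I_1,I_2\}$ put

$$\nu(u)=\frac1{|I|}\sum_{i\in I}Du(W_i)-\int u\,d\mathbf P_X,\qquad \nu'(u)=\frac1{|I|}\sum_{i\in I}T_{\beta_n}Y_i\cdot Du(W_i)-\int u\,\bar m\,d\mathbf P_X .$$

Both are centered, by Lemma 1 and the independence of the errors. Moreover,

$$R_I(f)-R_I(g)=e(f)-e(g)+\nu(f^2-g^2)-2\nu'(f-g), \tag{11}$$

$$\|f-g\|_2^2\le2c_1\big(e(f)+e(g)\big). \tag{12}$$

The density of $W_1$ is at most $c_1$. So for fixed $u,u'\in\mathcal S_k$ and $H\ge1$, Bernstein's inequality and (10) show that, with probability at least $1-4e^{-H}$,

$$|\nu(uu')|+\beta_n^{-1}|\nu'(uu')|\le c\,A_k\|u\|_\infty\Big(\|u'\|_2\sqrt{\frac Hn}+\|u'\|_\infty\frac Hn\Big). \tag{13}$$

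*Step 1: fixed parameters.* Let $I=I_1$. Fix $(N,B)$ and $f^*=\sum_jf_j^*\in\mathcal F_{N,B}$.

By Lemma 5 of Schmidt-Hieber (2020), the networks with $L$ hidden layers, layer sizes $d_0,\dots,d_{L+1}$ and at most $s$ nonzero weights in $[-1,1]$ have an $\varepsilon$-cover in the supremum norm on $Q$ whose log-cardinality is at most $(s+1)\log(2\varepsilon^{-1}(L+1)\prod_l(d_l+1)^2)$. The projections $\Pi_j$ are uniformly bounded in the supremum norm (de Boor (1976), applied in each coordinate). Hence $\mathcal G_j$ contains an $n^{-2}$-net $\mathcal G_j'$ with $\log|\mathcal G'_j|\lesssim N_j$. Note that $N_0\ge\dots\ge N_J\ge1$.

Let $f=\sum_jf_j$ with $f_j\in\mathcal G'_j$, and put $u_j=f_j-f_j^*$. By orthogonality and (8),

$$\|u_j\|_2\le\|f-f^*\|_2,\qquad\|u_j\|_\infty\le2\beta_n\min\{1,B/A_j\}.$$

We have $f^2-f^{*2}=2\sum_{i,j}f_i^*u_j+\sum_{i,j}u_iu_j$. So the random part of (11) with $g=f^*$ is a sum of $O((\log n)^2)$ terms of the following three types. We apply (13) to each of them with $u'=u_j$.

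| Term | $u$ | $k$ | Bound on $A_k\lVert u\rVert_\infty$ | Depends on $f$ through |
|---|---|---|---|---|
| $\nu'(u_j)$ | $1$ | $j$ | $A_j$ | $f_j$ |
| $\nu(f_i^*u_j)$ | $f_i^*$ | $\max\{i,j\}$ | $\beta_n\max\{A_j,B\}$ | $f_j$ |
| $\nu(u_iu_j)$, $i\ge j$ | $u_i$ | $i$ | $2\beta_nB$ | $f_i,f_j$ |

In every row the logarithm of the number of possibilities is $\lesssim N_j$. In the last row this uses $N_i\le N_j$. A union bound therefore requires only $H\lesssim N_j$. Since $\max\{A_j,B\}^2N_j=N$, with probability at least $1-1/n$ we have, for all such $f$,

$$|\nu(f^2-f^{*2})|+2|\nu'(f-f^*)|\lesssim\|f-f^*\|_2\sqrt{\frac Nn}+\frac Nn. \tag{14}$$

Choose such an $f$ with $\|f-m_{N,B}\|_\infty\le(J+1)n^{-2}$. By (10) and $A_J\le\sqrt n$, replacing $m_{N,B}$ by $f$ changes $R_{I_1}$ and $e$ by at most $1/n$. In particular $R_{I_1}(f)\le R_{I_1}(f^*)+1/n$. Now (11), (12) and (14) give

$$e(f)-e(f^*)\le\tfrac12\big(e(f)+e(f^*)\big)+c(\log n)^cN/n .$$

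All functions in $\mathcal F_{N,B}$ are bounded by $c(\log n)^2$, so the exceptional event contributes $\lesssim1/n$. Thus

$$\mathbf Ee(m_{N,B})\lesssim e(f^*)+N/n. \tag{15}$$

*Step 2: selection.* Let $I=I_2$ and condition on the first half of the sample. Two candidates $f=m_{N,B}$ and $g=m_{N',B'}$ lie in a common space $\mathcal S_k$ with $A_k^2\le N+N'$. Apply (13) with $H=2\log n$, $u'=f-g$ and $u\in\{1,f+g\}$, and use (12). With probability at least $1-1/n$, all pairs of candidates satisfy

$$|\nu(f^2-g^2)|+2|\nu'(f-g)|\le\tfrac12\big(e(f)+e(g)\big)+c(\log n)^5\frac{N+N'}n .$$

Take $f=m_n$. By (9) and (11),

$$e(m_n)\le3e(m_{N',B'})+4N'(\log n)^6/n\qquad\text{for all }(N',B')\in\mathcal Q_n.$$

The exceptional event again contributes $\lesssim1/n$. Together with (15), this proves the claim for $m_n$.

For $\tilde m_n$ the terms involving $\nu$ are absent from (11). Only the first row of the table is needed, and it uses only $\|u_j\|_\infty\le2\beta_n$. $\square$

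### 4.2 Approximation at one resolution level

For $0<\eta\le1$ and a function $u$ on $Q$, define

$$[u]_\eta=\inf\big\{\|u_0\|_\infty+\eta^p\|u_1\|_{C^p}:u=u_0+u_1\big\}.$$

Splines of degree $M\ge p$ approximate $u_1$ uniformly with error at most $c2^{-jp}\|u_1\|_{C^p}$ (Schumaker (2007), Chapter 12). Together with the uniform boundedness of the $\Pi_j$, this gives

$$\|u-\Pi_ju\|_\infty\le c2^{-jp}\|u\|_{C^p},\qquad\|P_ju\|_\infty\le c\,[u]_{2^{-j}}. \tag{16}$$

**Lemma 3.** *Let $m\in\mathcal H(\mathcal T,C)$, $\gamma=\tilde\Gamma-2$, $1/n\le r<1$ and $r^{1/p}\le\eta\le1$. There is a ReLU network $\phi$ with weights in $[-1,1]$, at most $c\log n$ hidden layers and at most*

$$c\log n\cdot\min\{r^{-\kappa},\ \eta^{2a}r^{-\gamma}\}$$

*nonzero weights such that $[m-\phi]_\eta\le cr$. The constants do not depend on $r$ or $\eta$.*

We use three standard facts on Hölder norms; see Appendix A of Hörmander (1976).

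- **(H1)** $\|uu'\|_{C^p}\le c(\|u\|_\infty\|u'\|_{C^p}+\|u\|_{C^p}\|u'\|_\infty)$.
- **(H2)** If $p\ge1$ and the components of $h$ are bounded in $C^p$ by a constant, then $\|g\circ h\|_{C^p}\le c\|g\|_{C^p}$.
- **(H3)** If $\|g\|_{C^t}\le C$ and $0<\varepsilon\le1$, there is a smooth $g_\varepsilon$ with $\|g-g_\varepsilon\|_{C^s}\le c\varepsilon^{t-s}$ for $0\le s\le t$, and $\|g_\varepsilon\|_{C^s}\le c(1+\varepsilon^{t-s})$ for each fixed $s\ge0$.

**Proof of Lemma 3.** *Step 1: choice of the meshes.* Call a node $v$ *active* if $\eta\ge r^{1/p_v}$. An inactive node has $p_v>p$. Define

$$\ell_v=r\eta^{1-p_v},\quad\rho_v=r^{1/p_v}\quad\text{if }v\text{ is active},\qquad\quad \ell_v=\rho_v=(r\eta^{-p})^{1/(p_v-p)}\quad\text{otherwise}.$$

In both cases $r\le\ell_v\le1$ and $r^{1/p_v}\le\rho_v\le1$. The number $\rho_v$ is the mesh that $g_v$ itself requires, and $\ell_v$ is the accuracy that $g_v$ requires of its arguments. Accordingly, set

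$$\lambda_w=\min\big(\{\rho_w\}\cup\{\ell_v^{1/p_w}:w\prec v\}\big).$$

We claim that

$$\lambda_w^{-K_w}\le\min\{r^{-\kappa},\eta^{2a}r^{-\gamma}\}. \tag{17}$$

The first bound follows from $\lambda_w\ge r^{1/p_w}$. For the second it suffices to show that

$$\eta^{-2a}\rho_v^{-K_v}\le r^{-\gamma}\qquad\text{and}\qquad\eta^{-2a}\ell_v^{-K_w/p_w}\le r^{-\gamma}\quad(w\prec v).$$

As functions of $\eta$, both left-hand sides are continuous. On each of the intervals $[r^{1/p},r^{1/p_v}]$ and $[r^{1/p_v},1]$ they are constant multiples of a power of $\eta$. So we only have to check the endpoints.

- At $\eta=1$ they equal $r^{-K_v/p_v}$ and $r^{-K_w/p_w}$.
- At $\eta=r^{1/p_v}$ we have $\ell_v=\rho_v=\eta$, and they equal $r^{-(2a+K_v)/p_v}$ and $r^{-(2a+K_w/p_w)/p_v}$.
- If $p<p_v$, then at $\eta=r^{1/p}$ we have $\ell_v=\rho_v=1$, and both equal $r^{-2a/p}$.

By (4), all these numbers are at most $r^{-\gamma}$. This proves (17).

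*Step 2: a coarse composition.* Let $\mathsf b_v$ be the tensor product cardinal B-spline of degree $\lceil p_v\rceil+1$ on $\mathbb R^{K_v}$. Its integer translates sum to one. Let $t_{v,k}$ be the Taylor polynomial of $g_v$ of degree $\lceil p_v\rceil-1$ at $\lambda_vk$, and put

$$\bar g_v(z)=\sum_{k\in\mathbb Z^{K_v}}\mathsf b_v(z/\lambda_v-k)\,t_{v,k}(z).$$

On the support of $\mathsf b_v(\cdot-k)$, the function $(g_v-t_{v,k})(\lambda_v\,\cdot)$ has $C^{p_v}$ norm at most $c\lambda_v^{p_v}$. These supports have bounded overlap. Summing and rescaling gives

$$\|g_v-\bar g_v\|_{C^s}\le c\lambda_v^{p_v-s}\qquad(0\le s\le p_v). \tag{18}$$

Define $\bar f_v$ like $f_v$, with every $g_w$ replaced by $\bar g_w$. By (18) and (H2), all $f_v$ and $\bar f_v$ are bounded in $C^p$.

Fix a node $v$. Let $h$ and $\bar h$ be the vectors of the functions at its children in the two compositions. All $g_w$ are Lipschitz, so (18) and the definition of $\lambda_w$ imply

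$$\|h-\bar h\|_\infty\le c\max_{w\prec v}\lambda_w^{p_w}\le c\,\ell_v. \tag{19}$$

*Step 3: the error at scale $\eta$.* We prove $[f_v-\bar f_v]_\eta\le cr$ by induction from the leaves, where the difference is zero. By the induction hypothesis,

$$h-\bar h=\delta_0+\delta_1,\qquad\|\delta_0\|_\infty\le cr,\qquad\|\delta_1\|_{C^p}\le cr\eta^{-p}.$$

By (19) and $r\le\ell_v$ we also have $\|\delta_1\|_\infty\le c\ell_v$.

Write $g=g_v$. Apply (H3) with $\varepsilon=\eta$ if $v$ is active, and with $\varepsilon=\ell_v$ otherwise. In both cases

$$\varepsilon^{p_v-p-1}\ell_v=r\eta^{-p}. \tag{20}$$

Decompose $f_v-\bar f_v=E_1+E_2+E_3$, where

$$E_1=g_\varepsilon(h)-g_\varepsilon(\bar h),\qquad E_2=(g-g_\varepsilon)(h)-(g-g_\varepsilon)(\bar h),\qquad E_3=(g-\bar g_v)(\bar h).$$

We have $E_1=G^T\delta_0+G^T\delta_1$ with $G=\int_0^1\nabla g_\varepsilon(\bar h+t(h-\bar h))\,dt$. By (H2), (H3) and $p_v\ge1$,

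$$\|G\|_\infty\le c,\qquad\|G\|_{C^p}\le c(1+\varepsilon^{p_v-p-1}).$$

Hence $\|G^T\delta_0\|_\infty\le cr$. By (H1) and (20),

$$\|G^T\delta_1\|_{C^p}\le c\big(\|\delta_1\|_{C^p}+\varepsilon^{p_v-p-1}\|\delta_1\|_\infty\big)\le cr\eta^{-p}.$$

So $[E_1]_\eta\le cr$.

If $v$ is active, then (H3) with $s=1$, (19) and (18) give

$$\|E_2\|_\infty\le c\eta^{p_v-1}\ell_v=cr,\qquad\|E_3\|_\infty\le c\lambda_v^{p_v}\le cr.$$

If $v$ is inactive, then (H2), (H3), (18) and $\lambda_v\le\ell_v$ give

$$\|E_2\|_{C^p}+\|E_3\|_{C^p}\le c\,\ell_v^{p_v-p}=cr\eta^{-p}.$$

This completes the induction.

*Step 4: the network.* This step is the usual construction of Yarotsky (2017) and Schmidt-Hieber (2020). A network of bounded width and depth $O(\log(1/\varepsilon))$, with weights in $[-1,1]$, computes the product of two bounded numbers up to an error $\varepsilon$ (Lemma A.2 in the latter paper). Multiplication by a constant of size at most $cn$ is realized exactly by $O(\log n)$ doubling layers.

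The arguments of $\bar g_v$ lie in a fixed cube, which we enlarge by one in every direction. On this cube only $O(\lambda_v^{-K_v})$ summands of $\bar g_v$ are nonzero. A univariate B-spline is a linear combination of powers of terms $\varrho(t-l)$, and $t$ may first be clipped to its support. Each summand is therefore computed by a bounded number of affine maps, applications of $\varrho$ and products of bounded numbers.

Since $\lambda_v\ge1/n$, a network of depth $O(\log n)$ with $O(\lambda_v^{-K_v}\log n)$ nonzero weights approximates $\bar g_v$ on the cube within $1/n$. Compose these networks along the tree. The $\bar g_v$ are uniformly Lipschitz, so the result $\phi$ is within $c/n\le cr$ of the coarse composition in the supremum norm. The lemma follows from Step 3 and (17). $\square$

### 4.3 Proof of Theorem 1

Put $r=\max\{n^{-1/(2+\kappa)},(\sigma^{2a}/n)^{1/\Gamma}\}$. Then $n^{-1/2}\le r\le n^{-1/\Gamma}$ and

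$$nr^2\ge\max\{r^{-\kappa},\sigma^{2a}r^{2-\Gamma}\}. \tag{21}$$

Let $N$ and $B$ be the smallest powers of two with $N\ge nr^2$ and $B\ge\max\{1,\sigma^ar^{1-a/p}\}$. Since $\Gamma\ge\Gamma_3$,

$$B^2r^{-\kappa}\le4\max\{r^{-\kappa},\sigma^{2a}r^{2-\Gamma_3}\}\le4N. \tag{22}$$

In particular $(N,B)\in\mathcal Q_n$.

Let $J^*$ be the largest $j$ with $2^{-jp}\ge r$. For $j\le J^*$ put $k_j=\min\{r^{-\kappa},2^{-2aj}r^{-\gamma}\}$. We have $k_j\ge1$ because $\gamma\ge2a/p$. By (21), $A_j^2k_j\le N$. Hence $J^*\le J(N)$, and with (22) we get $k_j\le4N_j$.

Let $\phi_j$ be the network of Lemma 3 for $\eta=2^{-j}$. After unused neurons are deleted, it belongs to $\mathcal N(N_j)$. By (16) and $\|m\|_{C^p}\le c$,

$$\|P_j(m-\phi_j)\|_\infty\le cr,\qquad\|P_j\phi_j\|_\infty\le c2^{-jp}.$$

For $j\le J^*$ we have $2^{-jp}A_j\le\max\{1,\sigma^ar^{1-a/p}\}\le B$. Therefore $P_j\phi_j\in\mathcal G_j$. Using the zero network at the remaining levels, we obtain $f^*=\sum_{j\le J^*}P_j\phi_j\in\mathcal F_{N,B}$ with

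$$\|f^*-m\|_\infty\le c(J^*+1)r+\|m-\Pi_{J^*}m\|_\infty\le cr\log n.$$

Since $N/n\le2r^2$ and $r^2\le\psi_n(\Gamma)$, Lemma 2 gives the first assertion.

The inequality $\Gamma\ge\Gamma_3$ was used only in (22). For $\tilde m_n$ we have $N_j=N/A_j^2$, and the only bound required of $\|P_j\phi_j\|_\infty$ is $\beta_n$. So (22) is not needed, and the same argument works with $\tilde\Gamma$ in place of $\Gamma$. $\square$

### 4.4 Damping of oscillations

From now on $U$ has the distribution (6). Functions on $Q$ are extended by zero. Let $q=1_Q*\mathbf P_{\sigma U}$, and define for bounded $\Delta$ on $Q$

$$\|\Delta\|_*^2=\int_{\{q>0\}}\frac{(\Delta*\mathbf P_{\sigma U})^2}{q}.$$

Since $|\Delta*\mathbf P_{\sigma U}|\le\|\Delta\|_\infty q$, we have $\|\Delta\|_*\le\|\Delta\|_\infty$.

**Lemma 4.** *Fix an integer $k>a$, and let $0<\eta\le\lambda\le1$ satisfy $(\eta/\lambda)^k\le\eta^a$. Suppose that $|\Delta|\le c$ and that, for all $x_2,\dots,x_d$ and all smooth $\zeta$,*

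$$\Big|\int_0^1\Delta(x)\zeta(x_1)\,dx_1\Big|\le c\sum_{l=0}^k\eta^k\lambda^{l-k}\int_0^1|\zeta^{(l)}(x_1)|\,dx_1. \tag{23}$$

*Then $\|\Delta\|_*\le c(\eta/\sigma)^a$.*

*Condition (23) holds for $\Delta(x)=F(x,x_1/\eta)$ if $F(x,y)$ is smooth, is $2\pi$-periodic with mean zero in $y$, vanishes for $x_1$ near $0$ and $1$, and satisfies $|\partial_{x_1}^lF|\le c\lambda^{-l}$ for $0\le l\le k$.*

**Proof.** We begin with the second statement. Let $F_k$ be the $k$-fold periodic primitive of $F$ in $y$, taken with mean zero at each step. It satisfies the same bounds as $F$. Integrating by parts $k$ times, the integral on the left of (23) equals

$$(-\eta)^k\int_0^1\partial_{x_1}^k\{F_k(x,y)\zeta(x_1)\}\big|_{y=x_1/\eta}\,dx_1 .$$

Leibniz's rule gives (23).

For the first statement, let $\pi_\tau$ be the normal distribution of $\sigma U$ given $V=\tau$. The $l$-th derivative of the $N(0,\sigma^2\tau)$ density is bounded in absolute value by $c(\sigma\sqrt\tau)^{-l}$ times the $N(0,\frac32\sigma^2\tau)$ density. Hence (23) and $|\Delta|\le c$ imply

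$$|\Delta*\pi_\tau|\le c\Big(\eta^a+\min\Big\{1,\Big(\frac{\eta}{\sigma\sqrt\tau}\Big)^k\Big\}\Big)\,1_Q*\pi_{3\tau/2}. \tag{24}$$

Put $t=1+3\tau/2$. We show that

$$\int_{\{q>0\}}(1_Q*\pi_{3\tau/2})^2/q\le c\,t^{d+1}e^t. \tag{25}$$

The function $1_Q*\pi_s$ is a product over the coordinates. An error-free coordinate contributes the indicator of $[0,1]$. Every other coordinate contributes $q_s(x)=\mathbf P\{x-\sigma\sqrt sZ_1\in[0,1]\}$. Let $z=\operatorname{dist}(x,[0,1])/\sigma$. The interval $[0,1]$ contains an interval of length $\sigma$ whose points are all within $\sigma(z+1)$ of $x$. Thus

$$(2\pi s)^{-1/2}e^{-(z+1)^2/(2s)}\le q_s(x)\le e^{-z^2/(2s)}.$$

Using $(z+1)^2\le\frac32z^2+3$, we get

$$\int\frac{q_{3\tau/2}(x)^2}{\inf_{t\le s\le t+1}q_s(x)}\,dx\le c\sqrt t\int e^{-z^2/(4t)}dx\le ct.$$

Moreover $q\ge\mathbf P\{t\le V\le t+1\}\inf_{t\le s\le t+1}1_Q*\pi_s$, and this probability is at least $ct^{-1}e^{-t}$. This proves (25).

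The density of $V$ is $c\tau^{a/2-1}e^{-\tau}$, and $t^{(d+1)/2}e^{t/2}e^{-\tau}\le ce^{-\tau/8}$. So Minkowski's inequality, (24) and (25) yield

$$\|\Delta\|_*\le c\eta^a+c\int_0^\infty\min\Big\{1,\Big(\frac\eta{\sigma\sqrt\tau}\Big)^k\Big\}\tau^{a/2-1}d\tau\le c(\eta/\sigma)^a.\qquad\square$$

### 4.5 Proof of Theorem 2

*Reduction to a testing problem.* Let $K\le d$ and $k_0=\lfloor a\rfloor+1$. Fix a nonzero function $\xi=\partial_1^{k_0}\Xi$ with $|\xi|\le1$, where $\Xi$ is smooth and has compact support in $(0,1)^K$. For small $h>0$, place $S\ge ch^{-K}$ disjoint cubes $z_s+(0,h)^K$ in $[\frac13,\frac23]^K$, and set

$$\xi_\theta(x)=\sum_{s=1}^S\theta_s\,\xi\Big(\frac{(x_1,\dots,x_K)-z_s}h\Big),\qquad\theta\in\{-1,1\}^S.$$

Then $\|\xi_\theta\|_{C^t}\le ch^{-t}$ for each fixed $t$. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there is a set $\Theta$ of at least $2^{S/8}$ sign vectors, any two of which differ in at least $S/8$ places. In particular $\|\xi_\theta-\xi_{\theta'}\|_2\ge c$ for distinct $\theta,\theta'\in\Theta$.

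We let $Y$ take the values $\pm1$. If the design density is $\mu$ and the regression function is $m$, then $(W_1,Y_1)$ has the density $\frac12(\mu+y\mu m)*\mathbf P_{\sigma U}$, $y=\pm1$. As a reference we take the uniform design and a function $m_0$ with $|m_0|\le\frac12$. The reference density is at least $q/4$. So the $\chi^2$ divergence from the reference, and hence also the Kullback–Leibler divergence, is at most $2\|\mu-1_Q\|_*^2+2\|\mu m-m_0\|_*^2$.

Suppose that densities $\frac12\le\mu_\theta\le2$ and functions $m_\theta\in\mathcal H(\mathcal T,C)$ with $|m_\theta|\le1$ satisfy

$$\|m_\theta-m_{\theta'}\|_2\ge cr\quad(\theta\ne\theta'),\qquad n\big(\|\mu_\theta-1_Q\|_*^2+\|\mu_\theta m_\theta-m_0\|_*^2\big)\le c_0h^{-K}, \tag{26}$$

with sufficiently small $c_0$ and $h$. By Fano's inequality, every rule for recovering $\theta\in\Theta$ then has average error probability at least $\frac12$. Consequently the minimax risk is at least $cr^2$.

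We give three constructions, each valid for all sufficiently small $r$. The values of $r$ that we choose tend to zero uniformly in $\sigma$. Below, $c'$ is a sufficiently small constant, and $\chi$ is a smooth function with values in $[0,1]$ and compact support in $(0,1)$ that equals one on $[\frac14,\frac34]$.

Nodes that are not mentioned pass on one of their arguments. In this way a subtree can return any prescribed coordinate, and the output of a node can be carried to any of its ancestors. Every component is multiplied by a fixed smooth cutoff that equals one on $[-3,3]^{K_v}$. This does not change the composition. All components will then have Hölder norms bounded by a constant depending only on $\mathcal T$ and $a$.

*Construction 1: a single component.* Fix a node $v$. Let $K=K_v$, $h=\eta=r^{1/p_v}$ and $g_v=r\xi_\theta$, so that $m_\theta=r\xi_\theta$. Take $\mu_\theta=1_Q$ and $m_0=0$. The first condition in (26) is clear.

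Integration by parts shows that $\xi_\theta$ satisfies (23) with $k=k_0$ and $\lambda=1$. Thus $\|m_\theta\|_*\le cr\min\{1,(\eta/\sigma)^a\}$. The second condition in (26) therefore holds for each of the choices

$$r=c'n^{-1/(2+K_v/p_v)}\qquad\text{and}\qquad r=c'(\sigma^{2a}/n)^{1/(2+(2a+K_v)/p_v)}.$$

Maximizing over $v$ gives the lower bound $c\,\psi_n(\Gamma_1)$.

*Construction 2: an inner function shifts the phase.* Let $w\prec v$. If $p_w=1$, then $2+(2a+K_w/p_w)/p_v\le\Gamma_1$, so we may assume $p_w>1$. Let $K=K_w$, $\eta=r^{1/p_v}$ and $h=\lambda=\eta^{1/p_w}$. Take

$$g_w(x)=x_1+\eta\,\xi_\theta(x),\qquad g_v(t)=r\chi(t)\cos(t/\eta),$$

where $t$ is the argument of $g_v$ that comes from $w$. For small $r$,

$$m_\theta(x)=r\chi(x_1)\cos\big(x_1/\eta+\xi_\theta(x)\big).$$

Again take $\mu_\theta=1_Q$ and $m_0=0$.

On a cube where $\theta$ and $\theta'$ differ,

$$|m_\theta-m_{\theta'}|=2r|\sin(x_1/\eta)|\,|\sin\xi_\theta|\ge r|\sin(x_1/\eta)|\,|\xi_\theta|.$$

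Since $\eta/\lambda\to0$, the integral of $\sin^2(x_1/\eta)\,\xi_\theta^2$ over such a cube is at least a quarter of the integral of $\xi_\theta^2$. This gives the first condition in (26).

The ratio $\eta/\lambda$ is a positive power of $\eta$. So Lemma 4 applies, with a large fixed $k$, to $F(x,y)=\chi(x_1)\cos(y+\xi_\theta(x))$. It yields $\|m_\theta\|_*\le cr(\eta/\sigma)^a$. Since $h^{-K}=r^{-K_w/(p_vp_w)}$, the second condition in (26) holds for

$$r=c'(\sigma^{2a}/n)^{1/(2+(2a+K_w/p_w)/p_v)}.$$

Constructions 1 and 2 use the uniform design, so they prove the second assertion of the theorem.

*Construction 3: the design hides a component.* Choose nodes $v,w$ with $p_v=p$ and $K_w/p_w=\kappa$. If $p_w=p$, then $\Gamma_3\le\Gamma_1$, so we may assume $p_w>p$. Let $K=K_w$, $\eta=(2r)^{1/p}$, $h=\lambda=r^{1/p_w}$ and $\epsilon=1/20$. Then $r/\eta\le\frac12$, and for small $r$ the ratio $\eta/\lambda$ is at most a fixed positive power of $\eta$. Put

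$$g_v(t)=t+r\chi(t)\cos(t/\eta).$$

We define $m_\theta$ according to the relative position of $v$ and $w$. The factor $\frac14$ is applied at the root.

- If $w\prec v$, let $4m_\theta(x)=g_v(g_w(x))$ with $g_w(x)=x_1+\epsilon r\xi_\theta(x)$.
- If $v\prec w$, let $4m_\theta(x)=g_w(g_v(x_1),x_2,\dots,x_K)$ with the same $g_w$. Here the argument that comes from $v$ is numbered first.
- Otherwise let $4m_\theta(x)=g_v(x_1)+g_w(x)$ with $g_w=\epsilon r\xi_\theta$. The sum is formed at the lowest common ancestor.

In all three cases $4m_\theta(x)=\Psi_\theta(x,x_1/\eta)$, where

$$\Psi_\theta(x,y)=x_1+r\chi(x_1)\cos y+\epsilon r\,G_\theta(x,y)$$

and $G_\theta(x,y)$ equals, respectively,

$$\xi_\theta(x)+\frac{\cos(y+\epsilon r\xi_\theta(x)/\eta)-\cos y}{\epsilon},\qquad\xi_\theta\big(x_1+r\chi(x_1)\cos y,\,x_2,\dots,x_K\big),\qquad\xi_\theta(x).$$

In each case $|G_\theta|\le2$ and $|\partial_{x_1}^lG_\theta|\le c\lambda^{-l}$ for each fixed $l$. Also, $G_\theta=0$ unless $x_1\in[\frac14,\frac34]$.

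In the first and third cases $|G_\theta-G_{\theta'}|\ge\frac12|\xi_\theta-\xi_{\theta'}|$. In the second case $|G_\theta-\xi_\theta|\le cr/\lambda$, which tends to zero because $p_w>1$. So the first condition in (26) holds.

It remains to choose the design. Write $\langle\cdot\rangle$ for the average over a period in $y$, and set

$$b_\theta(x)=-\frac{\epsilon\langle G_\theta\rangle}{\frac12+\epsilon\langle G_\theta\cos y\rangle},\qquad\tilde\mu_\theta(x)=1+b_\theta(x)\cos(x_1/\eta),\qquad m_0(x)=\frac{x_1}4 .$$

Then $|b_\theta|\le\frac14$ and $|\partial_{x_1}^lb_\theta|\le c\lambda^{-l}$. Since $\chi(x_1)=1$ wherever $b_\theta(x)\ne0$, we have the exact identity

$$\big\langle\Psi_\theta\cdot(1+b_\theta\cos y)\big\rangle=x_1+\epsilon r\langle G_\theta\rangle+r\,b_\theta\Big(\frac12+\epsilon\langle G_\theta\cos y\rangle\Big)=x_1 .$$

Hence both $b_\theta\cos y$ and $\Psi_\theta\cdot(1+b_\theta\cos y)-x_1$ satisfy the conditions on $F$ in Lemma 4. With a large fixed $k$ we obtain

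$$\|\tilde\mu_\theta-1_Q\|_*+\|\tilde\mu_\theta m_\theta-m_0\|_*\le c(\eta/\sigma)^a. \tag{27}$$

Taking $\zeta=1$ in (23) shows that $|\int_Q\tilde\mu_\theta-1|\le c\eta^a$. So $\mu_\theta=\tilde\mu_\theta/\int_Q\tilde\mu_\theta$ is a density with values in $[\frac12,2]$. Because $\|\cdot\|_*\le\|\cdot\|_\infty$, it also satisfies (27).

Since $h^{-K}=r^{-\kappa}$ and $\eta^{2a}=cr^{2a/p}$, the second condition in (26) holds for $r=c'(\sigma^{2a}/n)^{1/\Gamma_3}$. Together with Constructions 1 and 2, this proves the first assertion. $\square$

## A Proof of Lemma 1

(a) Let $\Phi_t$ be the function with Fourier transform $\vartheta(\omega/t)$. By scaling, $\|\Lambda_{t,\sigma}\|_1=\|\Lambda_{t\sigma,1}\|_1$. For $s<1$ we have $\Lambda_{s,1}=\Phi_s*\Lambda_{2,1}$, and $\|\Phi_s\|_1$ does not depend on $s$. Thus (5) gives $\|\Lambda_{2^j,\sigma}\|_1\le cA_j$ for all $j\ge0$.

The kernel $\Phi_1$ is a Schwartz function with integral one and vanishing moments. Taylor's formula therefore yields $\|\mathcal Eu-\Phi_t*\mathcal Eu\|_q\le ct^{-M}\|u\|_{W_q^M}$. Comparing Fourier transforms shows that

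$$\Lambda_{2^j,\sigma}-\Lambda_{2^{j-1},\sigma}=\Lambda_{2^{j+1},\sigma}*(\Phi_{2^j}-\Phi_{2^{j-1}}).$$

So the $j$-th increment of the sequence defining $Du$ has $L_q$ norm at most $cA_j2^{-jM}\|u\|_{W_q^M}$. Since $A_{j+1}\le2^aA_j$ and $M>a$, these bounds decrease geometrically. Hence the sequence converges in $L_2$ and uniformly, and for every $k\ge0$,

$$\|Du\|_q\le cA_k\big(\|u\|_q+2^{-kM}\|u\|_{W_q^M}\big). \tag{28}$$

Furthermore $\mathbf E\Lambda_{t,\sigma}(x+\sigma U)=\Phi_t(x)$. By uniform convergence, for $x\in Q$,

$$\mathbf E\,Du(x+\sigma U)=\lim_{j\to\infty}(\Phi_{2^j}*\mathcal Eu)(x)=u(x).$$

If $u,u'\in\mathcal S_k$, then $uu'$ belongs to $W_\infty^M(Q)$ and is a polynomial of bounded degree on each dyadic cube of side $2^{-k}$. All norms on such polynomials are equivalent, so $\|uu'\|_{W_q^M}\le c2^{kM}\|uu'\|_q$. Now (28) implies (10).

(b) Choose an integer $k>a/2$. Put $b=k-a/2$ and $\mathcal L=1-\frac12\sum_{l\le d'}\partial_l^2$. Let $\pi_\tau$ be the distribution of $\sqrt\tau(Z_1,\dots,Z_{d'},0,\dots,0)$. For $s\ge0$,

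$$(1+s)^{a/2}=c\,(1+s)^k\int_0^\infty\tau^{b-1}e^{-\tau}e^{-\tau s}\,d\tau .$$

Taking $s=\frac12\sum_{l\le d'}\omega_l^2$ gives

$$\Lambda_{t,1}=c\int_0^\infty\tau^{b-1}e^{-\tau}\,\mathcal L^k(\Phi_t*\pi_\tau)\,d\tau .$$

The derivatives can be placed on either factor of the convolution, so $\|\mathcal L^k(\Phi_t*\pi_\tau)\|_1\le c\min\{t^{2k},1+\tau^{-k}\}$ for $t\ge1$. Splitting the integral at $\tau=t^{-2}$ gives $\|\Lambda_{t,1}\|_1\le ct^{2k-2b}=ct^a$. $\square$
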